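# Predicting Dynamic Difficulty without Knowing the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficulty adjustment algorithm of Missura and Gärtner needs the 'more difficult than'-order as input. Given an order of width $w$ on $K$ settings, it makes $O(w\log K)$ mistakes per player, plus $O(w)$ for each mistake of that player's best static setting. We ask whether the order can instead be learned from a sequence of players, with a budget of $B$ mistakes per player and an arbitrarily large one-off cost. For every fixed $w$ we show that $(i)$ a deterministic algorithm must pay $\Omega(B(K/B)^{2w})$ for each mistake of the best static settings, $(ii)$ for $w\ge2$, a randomised algorithm facing non-oblivious players must pay $\Omega((K/B)^{2w-3})$, and $(iii)$ the first bound is tight up to polylogarithmic factors for budgets from order $\log K$ up to $K$. In contrast, $(iv)$ against oblivious players a randomised algorithm recovers the original bound, up to constant factors and a one-off cost of $O(w^2K^2\log^2K)$.

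## 1 Introduction

Missura and Gärtner [10] model dynamic difficulty adjustment as a game in which a *master* proposes settings and learns whether they were 'too easy', 'just right', or 'too difficult' for a *player*. Their goal is a mechanism that transfers between games without extensive testing. Their algorithm, POSM, still relies on a designer to say which settings are harder than which. A natural improvement would learn this relation from the players. As there are only finitely many orders, one might expect this to cost a fixed number of additional mistakes.

We show that this expectation is wrong. In the bound for POSM, each mistake of the best static setting costs about $2w$, where $w$ is the width of the order. For a deterministic master that does not know the order, $2w$ becomes an exponent. For example, take $1000$ settings and width $3$. POSM makes at most $83$ mistakes per player and $9$ per mistake of the best static setting. Without the order, a deterministic master allowed $100$ mistakes per player must replace the $9$ by more than $1.5$ million, whatever one-off cost it is granted.

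We define the game with an unknown order (in Section 2) and describe two masters for it (in Section 4). Our main results are lower bounds for deterministic masters and for randomised masters facing non-oblivious players (in Sections 5.1 and 5.2). The two masters then show that the exponent $2w$ is exact and that the second lower bound needs non-oblivious players (in Sections 5.3 and 5.4).

## 2 Formalisation

Let $\mathcal K$ be a set of $K$ settings with a partial order $\prec$ of width at most $w$, where $1\le w\le K/2$. A *labelling* is a map $f:\mathcal K\to\{+1,0,-1\}$ with $f(x)\ge f(y)$ whenever $x\prec y$. The values mean 'too easy', 'just right', and 'too difficult'. In round $t$,

1. the current player fixes a labelling $f_t$,
2. the master proposes a setting $k_t$, and
3. the master observes $f_t(k_t)$, which is a *mistake* unless it is $0$.

So far this is the game of [10]. We make two changes:

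- the master knows $\mathcal K$ and $w$, but not the order, and
- $N$ players, who share the order, play one finite *session* each. The master is told when a session starts, but not how long it will last.

Let $m$ be the total number of mistakes. Every player has their own best static setting, so we compare $m$ with

$$M=\sum_{i=1}^N\ \min_{x\in\mathcal K}\ \bigl|\{t\text{ in session }i: f_t(x)\ne0\}\bigr| .$$

Players are *oblivious* if all sessions and labellings are fixed in advance. As in [10], we call non-oblivious players *evil*. Their labelling $f_t$ may be random and may depend on $k_1,\dots,k_{t-1}$, but not on $k_t$. For a deterministic master the distinction does not matter, since its proposals can be computed beforehand.

A master has the *guarantee* $(B,c,A)$ against a class of players if

$$\mathbb E[m]\le BN+c\,\mathbb E[M]+A$$

for every order of width at most $w$, every $N$, and all players of that class. The budget $B$ is a positive integer and $c,A\ge0$ are finite. All three may depend on $K$ and $w$, but not on $N$. We write $n=\lfloor K/2\rfloor$ and $L=\lceil\log_2(K+1)\rceil$.

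## 3 Related Work

For one player and a known order covered by $w$ chains, Missura and Gärtner [10] prove that POSM with parameter $\beta\in(0,1)$ satisfies

$$m\le\frac{\ln K+M\ln(1/\beta)}{\ln\bigl(2w/(2w-1+\beta)\bigr)} .$$

The coefficient of $M$ tends to $2w$ as $\beta\to1$. Restarting POSM for every player with $\beta=1/2$ gives

$$m\le4w\,(N\ln K+M\ln2).\tag{1}$$

At the other extreme, cycling through the settings and moving on after each mistake needs no order and has the guarantee $(K,K,0)$. We study what a master without the order can achieve for $B<K$. We know of no earlier bounds for this question.

Searching a known partial order was analysed by Linial and Saks [8]. An unknown order of width $w$ can be recovered with $O(K(w+\log K))$ pairwise comparisons [3]. Our master cannot make such comparisons, as it sees only one value of each labelling. Paying once for structure shared by many tasks is the aim of lifelong learning [1]. For realisable online classification with bandit feedback, Filmus et al. [5] show that randomisation and obliviousness change the optimal total number of mistakes by at most a factor nearly linear in the number of labels. In our game, their effect on the coefficient $c$ is a power of $K$ whose exponent grows with $w$.

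We borrow several ideas. Both of our masters use multiplicative weights [9], and the second extends the selection rule of POSM. The use of answers at some vertices to constrain their neighbours comes from testing bipartiteness [6]. An adversary that pays only when the learner tries a good option also appears in attacks on bandit algorithms [7].

## 4 Algorithms

A *cover* $h$ arranges $\mathcal K$ into $w$ numbered, disjoint, possibly empty chains. We write $x\preceq_h y$ if $x$ and $y$ lie on the same chain and $x$ does not come after $y$. Inserting the settings one at a time shows that the set $\mathcal H$ of covers has size $w(w+1)\cdots(w+K-1)\le(2K)^K$. By Dilworth's theorem [4], there is a cover $h^*$ whose chains are chains of the true order. Both masters keep a weight $u(h)$, initially $1$, for every cover, so neither is computationally efficient.

### 4.1 A Deterministic Master

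To *ask* a setting means to propose it until a mistake occurs. The feedback $\pm1$ of that round is the *answer*. A question thus costs one mistake, and repeated questions may be answered differently.

We turn each chain into a *path* by adding a first vertex $\bot$ and a last vertex $\top$. These always answer $+1$ and $-1$, respectively, at no cost. An *edge* is an unordered pair of neighbours on a path. A path is *refuted* once the ends of one of its edges have given opposite answers.

Binary search refutes a single path. Algorithm 1 refutes many at once. Given a distribution $\pi$ on a finite family of paths, it divides the family into

- a set $F$ of *fresh* paths,
- a set $Y$ of paths known to be refuted, and
- for each vertex $x$ and $o=\pm1$, a set $Z(x,o)$ of paths on which a neighbour of $x$ has answered $-o$.

If $x$ answers $o$, all of $Z(x,o)$ is refuted. For a threshold $\theta$, let $C(x)=\{o:\pi(Z(x,o))<\theta\}$ be the set of *cheap* answers at $x$. An edge $xy$ is *open* if the fresh paths using it have mass less than $\theta$ and some $o\in C(x)$ has $-o\in C(y)$.

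---

**Algorithm 1** REFUTE

**Require:** a distribution $\pi$ on a finite family of paths, and an integer $1\le\ell\le K$

1. If $10\ell>K+2$, ask every setting and return the whole family.
2. Let $\theta=\ell/(K+2)^2$. Put all paths into $F$.
3. While $\pi(Y)<\ell\theta$, do one of the following.
   - **(a)** If some fresh path has no open edge, use binary search on it to find an edge $xy$ with answer $+1$ at $x$ and $-1$ at $y$. Move $Z(x,+1)$, $Z(y,-1)$, and all fresh paths using $xy$ to $Y$.
   - **(b)** Otherwise choose an open edge on each fresh path, and name its ends *tail* and *head* so that $|C(\text{tail})|\le|C(\text{head})|$. Ask the vertex $x$ that is the tail for the largest mass of fresh paths, and let $o$ be the answer.
     - **(b1)** If $o\notin C(x)$, move $Z(x,o)$ to $Y$.
     - **(b2)** If $o\in C(x)$, move each fresh path with tail $x$ to $Z(y,-o)$, where $y$ is its head.
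4. Return $Y$.

---

The master SWEEP works in *sweeps*. A sweep starts with $\mathcal H_0=\mathcal H$. For $j=1,\dots,w$, it calls REFUTE on the $j$-th paths of the covers in $\mathcal H_{j-1}$, one path per cover, with $\pi$ proportional to $u$. The covers whose paths are returned form $\mathcal H_j$. Finally, it halves $u(h)$ for all $h\in\mathcal H_w$. If the session ends earlier, the sweep is abandoned.

### 4.2 A Randomised Master

Let $\chi_h(k,o,x)$ be $1$ if $o=+1$ and $x\preceq_hk$, or if $o=-1$ and $k\preceq_hx$, and $0$ otherwise. It indicates that, according to $h$, feedback $o$ at $k$ rules out $x$. For a distribution $\pi$ on $\mathcal H$, let $\chi_\pi=\sum_h\pi(h)\chi_h$.

Algorithm 2 runs POSM with $\chi_\pi$ in place of the order. At the same time it tests a random setting $z$. If the search fails while $z$ performs well, it penalises the covers that ruled out $z$.

---

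**Algorithm 2** WITNESS

Let $\tau=\lceil2\ln(176wK)\rceil$ and $J=88w\tau$. Repeat the following *phase*, abandoning it if the session ends.

1. Let $\pi$ be proportional to $u$, let $v(x)=1$ for all $x\in\mathcal K$, and let $e=0$. Draw $z\in\mathcal K$ uniformly.
2. Until $J$ pairs have been recorded in this phase, choose $k$ maximising $\min_{o=\pm1}\sum_xv(x)\chi_\pi(k,o,x)$ and toss a fair coin.
   - **Heads:** propose $k$. If the feedback is $o\ne0$, record $(k,o)$ and multiply each $v(x)$ by $1-\chi_\pi(k,o,x)/2$.
   - **Tails, $e<\tau$:** propose $z$. If this is a mistake, increase $e$ by one.
   - **Tails, $e=\tau$:** propose $k$ and ignore the feedback.
3. The phase is now *complete*. Let $D(h)$ be the sum of $\chi_h(k,o,z)$ over the recorded pairs. If $e<\tau$, *revise* the weights by multiplying each $u(h)$ by $1-D(h)/(2J)$.

---

## 5 Theory

For the first two theorems, split $\mathcal K$ into a *lower* half of size $n$ and an *upper* half of size $K-n$. Let $\sigma$ be $+1$ on the lower half and $-1$ on the upper half.

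### 5.1 Deterministic Masters

**Theorem 1.** *Let $\Lambda=(n/B)^{2w}$. Every deterministic master with guarantee $(B,c,A)$ satisfies*

$$c\ge B\Lambda\qquad\text{and}\qquad A\ge B(\Lambda-1).$$

Draw distinct settings $a_1,\dots,a_w$ uniformly from the lower half and, independently, distinct settings $b_1,\dots,b_w$ uniformly from the upper half. We call them *secrets* and denote their set by $S$. The order is a disjoint union of $w$ chains. The first consists of the lower non-secrets, then $a_1$, then $b_1$, then the upper non-secrets. The others are $a_j\prec b_j$ for $j\ge2$.

**Observation 1.1.** *The map $\sigma$ is a labelling, and it remains one if its value at any one secret is changed to $0$.*

**Proposition 1.1.** *Fix a sequence of $2B$ proposals, and let $r(x)$ count the occurrences of $x$ in it. Then $\mathbb E[\min_{x\in S}r(x)]\le1/\Lambda$.*

*Proof.* A fixed set with $q$ lower and $q'$ upper settings contains $S$ with probability at most

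$$(q/n)^w(q'/n)^w\le\bigl((q+q')/(2n)\bigr)^{2w}.$$

The sets $Q_j=\{x:r(x)\ge j\}$, $j\ge1$, have total size $2B$. Hence

$$\mathbb E\Bigl[\min_{x\in S}r(x)\Bigr]=\sum_{j\ge1}\Pr[S\subseteq Q_j]\le\sum_{j\ge1}\Bigl(\frac{|Q_j|}{2n}\Bigr)^{2w}\le\Bigl(\frac Bn\Bigr)^{2w}.\qquad\square$$

*Proof (of Theorem 1).* Run the master for $N$ sessions of $2B$ rounds, giving the feedback $\sigma(k)$ to every proposal $k$. The proposals do not depend on $S$. Let $r_i$ count them in session $i$. By Proposition 1.1, we can fix the secrets so that $\sum_i\min_{x\in S}r_i(x)\le N/\Lambda$.

Let $x_i$ be a least proposed secret of session $i$. Player $i$ uses $\sigma$ in the rounds in which $x_i$ is proposed. In all other rounds the player uses $\sigma$ with the value at $x_i$ changed to $0$. These are labellings by Observation 1.1, and they produce the assumed feedback. Thus $m=2BN$ and $M\le N/\Lambda$.

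The guarantee gives $BN\le cN/\Lambda+A$ for every $N$, so $c\ge B\Lambda$. For $N=\lceil\Lambda\rceil-1$, the integer $M$ is less than $1$, so $A\ge BN\ge B(\Lambda-1)$. $\square$

All orders in this proof are isomorphic, so knowing the shape of the order does not help. Nor does it help if players stay long, as a session can be extended by rounds in which every setting is 'just right'. For $K\ge4$, the choice $B=\lfloor K/4\rfloor$ yields $4^w-1$ players who each suffer about $K/2$ mistakes although $M=0$.

### 5.2 Evil Adversary

The players above must know when a secret is about to be proposed. A randomised master could stumble on a secret and notice that it is 'just right'. An evil player can hide this completely until almost all secrets have been proposed within one session.

**Theorem 2.** *Let $w\ge2$ and $\Gamma=\frac1{4w}\bigl(\frac n{8wB}\bigr)^{2w-3}$. Every randomised master with guarantee $(B,c,A)$ against evil players satisfies*

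$$c\ge\Gamma\qquad\text{and}\qquad A\ge B(\Gamma-1).$$

This time draw only $w-1$ pairs $a_j\prec b_j$, giving $s=2w-2$ secrets. The non-secrets form a separate chain, with the lower ones first. Every session lasts $T=4sB$ rounds.

Let $R$ be the set of secrets not yet proposed in the current session. While $|R|\ge2$, the player keeps a *decoy* $d\in R$, drawn uniformly at the start of the session. In each round, using fresh independent coins,

- with probability $1/s$ all settings outside $R$ get their value under $\sigma$, and otherwise they all get $0$,
- with probability $|R|/s$ the decoy gets $\sigma(d)$, and otherwise it gets $0$, and
- all other members of $R$ get $0$.

When the decoy is proposed, it leaves $R$ and a new one is drawn uniformly from the remaining members. Once $|R|=1$, the session is *exposed*. For the rest of that session the first rule applies to all settings.

These maps are labellings: each setting $x$ gets $0$ or $\sigma(x)$, and the non-secrets get $0$ either all together or not at all.

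**Observation 2.1.** *Some secret has the value $0$ in every round of a session up to and including the round that exposes it, or throughout if it is not exposed.*

Indeed, in these rounds $R\setminus\{d\}$ is non-empty, and this set only shrinks.

**Proposition 2.1.** *Given the secrets, the master's random choices, and all earlier feedback, a proposal $k$ receives the feedback $\sigma(k)$ with probability $1/s$, and $0$ otherwise.*

*Proof.* This is clear in an exposed session. Before exposure, we show by induction that under the same conditioning the decoy is uniform on $R$. This holds at the start of a session.

If $k\notin R$, the feedback has the claimed distribution and is independent of $d$, so $d$ stays uniform.

If $k\in R$, the feedback is non-zero with probability $\frac1{|R|}\cdot\frac{|R|}s=\frac1s$. It depends on $d$ only through the event $d=k$. Given this event and the feedback, the new decoy is uniform on $R\setminus\{k\}$ by construction. Given its complement and the feedback, the old decoy is kept and is also uniform on $R\setminus\{k\}$. $\square$

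**Observation 2.2.** *Given the entire sequence of proposals and feedback, each session is exposed with probability at most $\delta=s(T/n)^{s-1}$.*

By Proposition 2.1, this sequence is independent of the secrets. Exposure requires that $s-1$ of the $s$ secrets lie among the at most $T$ settings proposed in the session. Each of the $s$ possibilities has probability at most $(T/n)^{s-1}$.

*Proof (of Theorem 2).* The guarantee holds for each choice of secrets, and hence on average. Note that $1/(2\delta)\ge\Gamma$.

Proposition 2.1 gives $\mathbb E[m]=NT/s=4BN$. The secret of Observation 2.1 is wrong only after exposure, and then with probability $1/s$ per round. So $\mathbb E[M]\le4BN\delta$. The guarantee yields $3BN\le4cBN\delta+A$ for every $N$, and therefore $c\ge3/(4\delta)\ge\Gamma$.

For the second claim, let $N=\lfloor1/(2\delta)\rfloor$. Modify the players so that after the first exposure every setting has the value $0$ for ever. Then $M=0$ always. With the same random choices, the modified game equals the original one if no session is exposed. By Observation 2.2, this has probability at least $1/2$ given the proposals and feedback of the original game. Hence the modified game has $\mathbb E[m]\ge2BN$, and $A\ge BN\ge B(\Gamma-1)$. $\square$

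Already for $w=2$, a budget of $O(\log K)$ forces $c=\Omega(K/\log K)$. So no additive term restores (1), even up to constant factors.

### 5.3 The Exponent $2w$ Is Exact

**Theorem 3.** *Let $1\le\ell\le K$ be an integer and $Q=w\ell(L+10)$. Against any players,* SWEEP *satisfies*

$$m\le QN+2Q\Bigl(\frac{K+2}\ell\Bigr)^{2w}\bigl(M+K\ln(2K)\bigr).$$

**Observation 3.1.** *If all paths of $h^*$ are refuted during a sweep, every setting is wrong in some round of that sweep.*

To see this, take a setting $k$ and neighbours $x$ before $y$ on its path that gave opposite answers. If the answers are $(+1,-1)$, then $k\preceq x$ or $k\succeq y$. If they are $(-1,+1)$, then $k\succeq x$ or $k\preceq y$. In each case $k$ lies at or below a setting that was too easy, or at or above one that was too difficult.

**Observation 3.2.** *In* REFUTE*, every set $Z(y,o)$ always has mass less than $2\theta$.*

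These sets grow only in step (b2). Consider a path with tail $x$ and head $y$, and let $o\in C(x)$ be the answer. If $|C(y)|=2$, then $-o\in C(y)$. Otherwise $C(x)$ and $C(y)$ are both singletons, and $-o\in C(y)$ because $xy$ is open. So $Z(y,-o)$ has mass less than $\theta$ before the step. All paths added to it are fresh and use the open edge $xy$, so they also have mass less than $\theta$.

**Proposition 3.1.** *Whatever the answers,* REFUTE *asks at most $\ell(L+10)$ questions and returns refuted paths of mass at least $(\ell/(K+2))^2$.*

*Proof.* If $10\ell>K+2$, it asks $K<10\ell$ questions. Every path is then refuted, since its ends have opposite answers.

Assume $10\ell\le K+2$. Only refuted paths enter $Y$, and the loop stops when their mass reaches $\ell\theta=(\ell/(K+2))^2$. It remains to count the questions.

Step (b1) adds mass at least $\theta$ to $Y$. So does step (a), because the edge it finds is not open. Thus these two steps occur at most $\ell$ times in total. Each asks at most $L$ questions, as a path has at most $K+1$ edges.

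As long as $\pi(Y)<\ell\theta$, Observation 3.2 bounds the mass outside $F$ by

$$\ell\theta+2(K+2)\cdot2\theta\le\frac{5\ell}{K+2}\le\frac12 .$$

Each step (b2) therefore removes mass at least $1/(2(K+2))$ from $F$. It leaves $Y$ unchanged, so the displayed bound still holds afterwards. No path returns to $F$. Hence (b2) occurs at most $10\ell$ times, with one question each. $\square$

*Proof (of Theorem 3).* Let $\gamma=(\ell/(K+2))^{2w}$. By Proposition 3.1, a sweep makes at most $Q$ mistakes, and in a completed sweep $\mathcal H_w$ carries at least a fraction $\gamma$ of the total weight. By Observation 3.1, $u(h^*)$ is halved at most $M$ times. After $U$ completed sweeps,

$$2^{-M}\le\sum_hu(h)\le(2K)^Ke^{-\gamma U/2},$$

so $U\le2(M+K\ln(2K))/\gamma$. At most $N$ sweeps are abandoned, and thus $m\le Q(N+U)$. $\square$

For $w(L+10)\le B\le K$, take $\ell=\lfloor B/(w(L+10))\rfloor$. Theorems 1 and 3 show that the infimum $c^*$ of the coefficients attainable by deterministic masters with budget $B$ satisfies

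$$B\Bigl(\frac{\lfloor K/2\rfloor}B\Bigr)^{2w}\le c^*\le2B\Bigl(\frac{2w(L+10)(K+2)}B\Bigr)^{2w}.$$

For fixed $w$, the two sides differ by a polylogarithmic factor over this whole range of budgets.

### 5.4 Oblivious Adversary

**Theorem 4.** *Against oblivious players,* WITNESS *satisfies*

$$\mathbb E[m]\le354\,w\bigl(\tau N+M+88\,w\tau K^2\ln(2K)\bigr)=O\bigl(wN\log K+wM+w^2K^2\log^2K\bigr).$$

*Conversely, every master with guarantee $(B,c,A)$ against oblivious players has $A\ge K(K-1)/4-BK$.*

We write $W=\sum_xv(x)$, and we use that $1-y/2\ge e^{-y}$ for $y\in[0,1]$.

**Proposition 4.1.** *The setting $k$ chosen by* WITNESS *satisfies $\sum_xv(x)\chi_\pi(k,o,x)\ge W/(4w)$ for both $o=\pm1$.*

*Proof.* Fix $h$ and one of its chains, of total weight $W_j$. Lay out the weights of its settings as consecutive intervals of $[0,W_j]$. If $y$ lies in the interval of a setting, the weight at or below that setting is at least $y$, and the weight at or above it is at least $W_j-y$. Therefore

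$$\sum_kv(k)\min_o\sum_xv(x)\chi_h(k,o,x)\ge\sum_{j=1}^w\int_0^{W_j}\min\{y,W_j-y\}\,dy=\sum_{j=1}^w\frac{W_j^2}4\ge\frac{W^2}{4w}.$$

A minimum of averages is at least the average of the minima, so the inequality also holds with $\chi_\pi$ in place of $\chi_h$. After division by $W$, the left side is a weighted average over $k$ of the quantity that WITNESS maximises. $\square$

**Observation 4.1.** *In a complete phase, $\sum_h\pi(h)D(h)\ge10\tau$.*

Each recorded pair multiplies $W$ by at most $1-1/(8w)$. Hence, at the end of the phase,

$$\exp\Bigl(-\sum_h\pi(h)D(h)\Bigr)\le v(z)\le W\le Ke^{-11\tau}\le e^{-10\tau}.$$

**Proposition 4.2.** *Call a phase misleading if it ends in a revision with $D(h^*)>4\tau$. Given the past, a phase is misleading with probability at most $1/(176wK)$.*

*Proof.* Condition also on $z$. The remaining rounds with $f_t(z)\ne0$ then form a fixed list, since the players are oblivious. Each pair counted by $D(h^*)$ comes from a round on this list, so a misleading phase contains the first $4\tau$ of them. As it ends with $e<\tau$, fewer than $\tau$ of their coins show tails. By Hoeffding's inequality [2], this has probability at most $\exp(-2\tau^2/(4\tau))\le1/(176wK)$. $\square$

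*Proof (of Theorem 4).* Let $P$ count the phases, $U$ the revisions, and $X$ the misleading phases. By Observation 4.1, a revision multiplies $\sum_hu(h)$ by at most $\exp(-5\tau/J)$. It multiplies $u(h^*)$ by at least $\exp(-D(h^*)/J)$. Since $D(h^*)\le J$ always,

$$5\tau U\le J\ln|\mathcal H|+4\tau U+JX,\qquad\text{that is,}\qquad U\le88w(\ln|\mathcal H|+X).$$

Fix a best static setting for each session. Call a phase *good* if it is complete and this setting is wrong in fewer than $\tau$ of its rounds. With $G$ good phases, $P\le N+M/\tau+G$.

Whether a phase is good depends on the past and on its coins, but not on $z$, because the labellings are fixed and only heads advance the search. A good phase in which $z$ is the best static setting ends in a revision. So $\mathbb E[G]\le K\,\mathbb E[U]$, and Proposition 4.2 gives

$$\mathbb E[P]\le N+M/\tau+88wK^2\ln(2K)+\tfrac12\mathbb E[P].\tag{2}$$

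Heads cause at most $JP$ mistakes, and tests of $z$ cause at most $\tau P$. As $k$ is chosen before the coin is tossed, the expected number of ignored mistakes is at most the expected number of mistakes on heads. Thus $\mathbb E[m]\le(2J+\tau)\mathbb E[P]\le177w\tau\,\mathbb E[P]$. Together with (2), this proves the upper bound.

For the converse, draw a uniformly random total order $x_1\prec\dots\prec x_K$. For $i=1,\dots,K$, player $i$ plays $K$ rounds in which only $x_i$ is 'just right'. Given $x_1,\dots,x_{i-1}$ and the earlier sessions, $x_i$ is uniform among the other $K-i+1$ settings, as these have always been 'too difficult'. All of them except $x_i$ still are. So the first $j$ proposals include $x_i$ with probability at most $j/(K-i+1)$, and the session has at least

$$\sum_{j=1}^{K-i}\Bigl(1-\frac j{K-i+1}\Bigr)=\frac{K-i}2$$

mistakes in expectation. Summing over $i$ gives $\mathbb E[m]\ge K(K-1)/4$, with $N=K$ and $M=0$. $\square$

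## 6 Conclusions

We asked whether the bound for POSM survives when the order has to be learned from the players. For randomised masters and oblivious players it does, up to constant factors, at a one-off cost that is nearly quadratic in $K$ for fixed width. For deterministic masters no one-off cost suffices: at fixed width, the best coefficient of $M$ is $B(K/B)^{2w}$ up to polylogarithmic factors, for budgets from $w(L+10)$ to $K$. Randomisation does not restore the bound against evil players once $w\ge2$.

Two questions remain open. For randomised masters facing evil players with a polylogarithmic budget, we place the exponent of $K$ between $2w-3$ and $2w$ but do not determine it. We also do not know whether the bound of Theorem 4 can be attained in polynomial time.
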